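# Adaptive Stabilizer Circuits, Quadratic Forms, and Measurement in Subquadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $n$-qubit stabilizer circuits can be simulated online in truly subquadratic amortized time per gate or single-qubit measurement, even when each instruction is chosen after all earlier outcomes are known. The standard bound for a measurement, due to Aaronson and Gottesman, is $O(n^2)$. Let $\omega\in(2,3)$ be an achievable exponent of matrix multiplication. We process $s$ instructions in time $O(n^\omega+sn^\gamma)$, where $\gamma=(9-\omega)/(\omega^2-8\omega+18)$, with error probability $s2^{-\Omega(n^{2/3})}$. Published bounds on $\omega$ give $\gamma<1.426$, and the recently announced bound $9/4$ gives every $\gamma>4/3$. If the qubits addressed by each instruction are known beforehand, as in a circuit with classically controlled gates, a deterministic algorithm takes time $O(n^\omega+sn^{\omega-1})$. Both algorithms return measurement probabilities, allow postselection, and retain the global phase. The proofs use classical quadratic forms over $\mathbb Z_4$.

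## 1 Introduction

Suppose a stabilizer state is described by a quadratic form $f(x)=x^\top Ax$ over $\mathbb Z_4$, and let $B=A\bmod 2$. Some gates and measurements have been applied to the state, and now another measurement is requested. It can be answered without updating $A$:

1. Move the observables measured so far back to the initial time, where they become Pauli operators.
2. Look for a product of them, involving the newest, that has the initial state as an eigenvector. The main condition on the resulting operator $\mathsf X^x\mathsf Z^y$ is $y=Bx$.
3. If there is no such product, the outcome is a fair coin.
4. Otherwise the outcome is forced, and $f(x)$ determines which way.

The vectors $x$ become denser as instructions accumulate, so $A$ must eventually be brought up to date. We organize this work so that an instruction costs polynomially less, on average, than reading $A$ once.

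The tableau algorithm of Aaronson and Gottesman [AG04] takes $O(n)$ time per gate and $O(n^2)$ per measurement. Gidney [Gid21] reduced forced measurements to $O(n)$, leaving random ones at $O(n^2)$. The quadratic worst case persists in graph-state simulation [AB06], in simulators that track the global phase [BBC+19, BH22], and in recent work such as [NK26].

Fast matrix multiplication helps when many operations are known together. Guan and Regan [GR19] used quadratic forms over $\mathbb Z_4$ to compute an amplitude of a graph-state circuit in $O(n^\omega)$ time, and they named dynamic updating as a goal of that approach. Gosset, Grier, Kerzner and Schaeffer [GGKS20] obtained the same time for measuring many qubits at once, along with bounds in terms of treewidth. Pang and Solomonik [PS25] simulate a given circuit of $s\ge n$ gates in $O(sn^{\omega-1})$ time. These methods need the operations of a batch before they produce its outcomes. They do not cover a circuit in which each outcome decides, for example, whether a Hadamard gate precedes the next measurement. To our knowledge no $O(n^{2-\epsilon})$ bound per instruction was known for such circuits.

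Throughout, $\omega\in(2,3)$ is a constant such that $n\times n$ matrices over $\mathbb Z_4$ can be multiplied in $O(n^\omega)$ time on a word RAM.

**Theorem 1.1 (main).** *Let $s$ one- and two-qubit Clifford gates and single-qubit measurements be applied to an $n$-qubit stabilizer state, given as in Section 2. The instructions arrive one at a time and may depend on earlier replies and outcomes. The outcome probabilities of each measurement can be returned before the next instruction is read, within the following total times.*

*(a) If the qubits addressed by each instruction are specified in advance, the time is $O(n^\omega+sn^{\omega-1})$, deterministically.*

*(b) With no advance information, the time is $O(n^\omega+sn^\gamma)$, where*
$$\gamma=\frac{9-\omega}{\omega^2-8\omega+18}<2 .$$
*This algorithm is randomized and errs with probability at most $s2^{-\Omega(n^{2/3})}$.*

*In both cases the final state, including its global phase, or any one of its amplitudes can be obtained in a further $O(n^\omega)$ time.*

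The exponents per instruction are as follows.

| Source of $\omega$ | (a) | (b) |
|---|---|---|
| Strassen, $\log_27$ | $1.808$ | $1.810$ |
| $2.372$ [ADV+25] | $1.372$ | $1.426$ |
| $9/4+\epsilon$, from the preprint [OAI26] | $5/4+\epsilon$ | $4/3+O(\epsilon)$ |
| limit as $\omega\to2$ | $1$ | $7/6$ |

The bounds are amortized and asymptotic. They charge gates and measurements alike, so a tableau remains faster when measurements are rare and the phase is not wanted.

We borrow several tools. Postponed low-rank updates come from the dynamic matrix inverse algorithms of Sankowski [San04] and of van den Brand, Nanongkai and Saranurak [BNS19]. The recursion in (a) is modeled on look-ahead algorithms [SM10, BNS19]. Random compression for testing linear dependence is standard [CKL13], as is moving observables backward in time [Gid21, DP23].

Two facts about quadratic forms connect these tools to stabilizer states. First, any $k$ instructions can be run on a substitute state of $O(k)$ qubits, and their effect copied back as an update of $A$ of rank $O(k)$. Second, whenever $x=x'+x''$ and $y=Bx$,
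$$f(x)=f(x')-f(x'')+2\,x''\cdot y. \tag{1}$$
We take $x''$ to be the part of $x$ on the most recently touched qubits. Then (1) gives a forced outcome without the entries of $A$ that join recent qubits to older ones. Avoiding those entries makes (b) faster than the dynamic inverse algorithm of [BNS19] built on the same square matrix multiplication.

Section 2 fixes the model and Section 3 gives the lemmas on quadratic forms. Section 4 proves (a) and calculates $\gamma$. Section 5 constructs the data structure for (b). Section 6 compares the result with dynamic rank and lists open questions.

## 2 Adaptive Stabilizer Circuits

We use the gates
$$\mathsf H=\tfrac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad \mathsf S=\mathrm{diag}(1,i),\qquad \mathsf{CZ}=\mathrm{diag}(1,1,1,-1).$$
Other one- and two-qubit Clifford gates are taken to be fixed words in these. For bit vectors $x,y$, the operators $\mathsf X^x$ and $\mathsf Z^y$ are the corresponding tensor products of Pauli matrices. The operator $\mathsf H^\Delta$ applies $\mathsf H$ to each qubit of a set $\Delta$.

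For a symmetric matrix $A\in\mathbb Z_4^{n\times n}$, the *classical quadratic form* $f_A(x)=x^\top Ax \bmod 4$ depends only on $x\bmod 2$. Put
$$|A\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}i^{f_A(x)}|x\rangle .$$
A *presentation* of a state $\psi$ is a triple $(\theta,\Delta,A)$ with $\theta^8=1$ and $\psi=\theta\,\mathsf H^\Delta|A\rangle$. For instance, $(1,[n],0)$ presents $|0^n\rangle$. This is a variant of the graph-state description in [VDD04, AB06].

**Definition 2.1.** A *session* starts from a presentation. A user then issues *instructions*, each of which is one of the three gates, the identity, or a standard-basis measurement of one qubit. For a measurement, the simulator replies with the probability of outcome $0$, and the user names an outcome of nonzero probability. The state is projected accordingly and normalized by a positive scalar. The user may follow any strategy, but sees only the replies.

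The session is *scheduled* if the simulator is first given sets $I_1,\dots,I_s$ of at most two qubits each, such that instruction $t$ acts within $I_t$.

A user who draws the outcomes with the stated probabilities obtains weak simulation. One who names prescribed outcomes and multiplies their probabilities obtains strong simulation. A reset is a measurement followed by a conditional $\mathsf X$. Every circuit with fixed wiring and classically controlled Clifford gates gives a scheduled session. The user's own computing time is not counted.

**Proposition 2.2.** *Every state reached in a session has a presentation.*

*Proof.* Hadamard gates on some set $\Delta$ make the $\mathsf X$-part of the stabilizer matrix invertible [AG04]. After row reduction, the generators for $\mathsf H^\Delta\psi$ are multiples of $\mathsf X^{e_j}\mathsf Z^{Be_j}$, with $B$ symmetric over $\mathbb F_2$. By Lemma 3.1 below, $|A\rangle$ is a common eigenvector of them for any symmetric lift $A$ of $B$. Adding $2$ to $A_{jj}$ negates only the $j$-th eigenvalue. Hence $\psi=\theta\mathsf H^\Delta|A\rangle$ for some $A$ and some $\theta$ with $|\theta|=1$.

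Let $\zeta=e^{i\pi/4}$. Normalizing factors are $1$ or $\sqrt2$, so all amplitudes lie in $\mathbb Z[\zeta,1/2]$, and so does $\theta$. Only one prime of $\mathbb Z[\zeta]$ lies above $2$, so $\theta\bar\theta=1$ forces $\theta\in\mathbb Z[\zeta]$. All its conjugates have modulus one. By Kronecker's theorem it is a root of unity, hence a power of $\zeta$. ∎

Let $M(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix over $\mathbb Z_4$, including reading and writing them. Cutting into square blocks gives
$$M(a,b,c)=O\!\left(abc\cdot\min(a,b,c)^{\omega-3}\right). \tag{2}$$
Any $\omega$ strictly above the exponent over $\mathbb C$ may be used. That exponent equals the one over $\mathbb Q$ [BCS97], and clearing denominators in a recursive bilinear algorithm produces only integers of $O(\log n)$ bits.

We also use the theorem of Ibarra, Moran and Hui [IMH82]. For a matrix $N$ over $\mathbb F_2$ with at most $a$ rows and at most $b\ge a$ columns, time $O(ba^{\omega-1})$ suffices to find a basis among its columns, to express all columns in that basis, and to find $G$ with $NGN=N$.

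## 3 Three Properties of Classical Quadratic Forms

Write $f=f_A$ and $B=A\bmod2$. Expanding the form gives
$$f(u+x)=f(u)+f(x)+2\,u^\top Bx. \tag{3}$$

**Lemma 3.1.** *For all $x,y\in\mathbb F_2^n$,*
$$\mathsf X^x\mathsf Z^y|A\rangle=i^{f(x)+2x\cdot y}\,\mathsf Z^{y+Bx}|A\rangle .$$
*Hence $\langle A|\mathsf X^x\mathsf Z^y|A\rangle$ equals $i^{f(x)+2x\cdot y}$ if $y=Bx$, and is zero otherwise.*

*Proof.* The coefficient of $|u\rangle$ on the left is $2^{-n/2}i^{f(u+x)+2y\cdot(u+x)}$. Apply (3). For the second claim, all amplitudes of $|A\rangle$ have equal modulus, so $\langle A|\mathsf Z^z|A\rangle=0$ for $z\ne0$. ∎

**Lemma 3.2 (splitting).** *If $y=Bx$ and $x=x'+x''$ over $\mathbb F_2$, then (1) holds.*

*Proof.* We have $x'=x''+x$, so (3) gives $f(x')=f(x'')+f(x)+2x''\cdot y$. ∎

For example, take the triangle form $f=2x_1x_2+2x_1x_3+2x_2x_3$. The vector $x=(1,1,1)$ has $y=0$. Splitting off the third coordinate gives $f(x)=f(1,1,0)-f(0,0,1)=2$. Thus $\mathsf X\otimes\mathsf X\otimes\mathsf X$ has eigenvalue $-1$, which is why the triangle is "net-zero" in the sense of [GR19]. Given $y$, we found this sign without inspecting either edge at vertex 3.

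The third property is related to the normal form for bipartite stabilizer states [FCY+04]. We need a version that keeps all phases and reads only a few columns of $A$. Submatrices are written $A[I,J]$.

**Lemma 3.3 (localization).** *Let $(\theta,\Delta,A)$ present $\psi$, and let $T\subseteq[n]$.*

*(a) From the columns of $A$ indexed by $T$, one can find in $O(n|T|^{\omega-1})$ time a set $V\supseteq T$ with $|V|\le2|T|$ and the following property. Every sequence of instructions on $T$ has the same outcome probabilities on $\psi$ as on the $|V|$-qubit state*
$$\varphi=\mathsf H^{\Delta\cap T}\,|A[V,V]\rangle .$$

*(b) Suppose such a sequence, with given outcomes, takes $\varphi$ to a state with presentation $(\theta',\Gamma,A')$. Then it takes $\psi$ to a state with presentation*
$$\bigl(\theta\theta',\ (\Delta\setminus T)\,\triangle\,\Gamma,\ A+P_0Q_0^\top\bigr),$$
*where $\triangle$ is symmetric difference and $P_0,Q_0$ have $O(|T|)$ columns. They can be computed in $O(n|T|^{\omega-1})$ time from $\Gamma$, $A'$ and the columns of $A$ indexed by $V$.*

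*Both computations are deterministic.*

*Proof of (a).* Let $J\subseteq[n]\setminus T$ index a basis among the columns of $B[T,[n]\setminus T]$. Put $V=T\cup J$ and $U=[n]\setminus V$. Expressing the other columns in this basis gives a binary $V\times U$ matrix $E$, with zero rows on $T$, such that $B[T,U]=B[T,V]E$. The binary matrix
$$F=B[V,U]+B[V,V]E \pmod 2$$
then also has zero rows on $T$. By [IMH82] and (2), all this takes $O(n|T|^{\omega-1})$ time.

Let $f_V$ and $f_U$ be the forms of $A[V,V]$ and $A[U,U]$. Grouping the terms of $|A\rangle$ by their coordinates $w$ in $U$ gives
$$|A\rangle=2^{-|U|/2}\sum_w i^{f_U(w)}\,\mathsf Z^{B[V,U]w}|A[V,V]\rangle\otimes|w\rangle .$$
Put $g(w)=f_U(w)-f_V(Ew)-2\,Ew\cdot Fw$. Define a map from states on $V$ to states on $[n]$ by
$$\Lambda\chi=2^{-|U|/2}\sum_w i^{g(w)}\,\bigl(\mathsf X^{Ew}\mathsf Z^{Fw}\chi\bigr)\otimes|w\rangle. \tag{4}$$
Lemma 3.1 shows that $|A\rangle=\Lambda|A[V,V]\rangle$. The map $\Lambda$ is an isometry because the vectors $|w\rangle$ are orthonormal. It commutes with every operator on $T$ because $E$ and $F$ vanish there. Thus for any product $L$ of gates and projectors on $T$,
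$$L\psi=\theta\,\mathsf H^{\Delta\setminus T}\Lambda\,L\varphi. \tag{5}$$
In particular $\|L\psi\|=\|L\varphi\|$, which proves (a). ∎

Part (b) is a calculation from (4) and (5), given in the Appendix.

## 4 Main Results

We restate Theorem 1.1, separating the data structure in (b) from the choice of its parameters.

**Theorem 4.1 (Main Theorem).**

*(a) A scheduled session of $s$ instructions can be simulated deterministically in time $O(n^\omega+sn^{\omega-1})$.*

*(b1) Let $\ell\le m\le k\le K\le n$ be powers of two. Any session of $s$ instructions can be simulated with error probability at most $s2^{-k}$ in time $O(n^\omega+s\Phi)$, where*
$$\Phi=mk+\ell K+\frac{M(k,K,\ell)}{\ell}+\frac{nk^{\omega-1}}{m}+\frac{M(n,K,k)}{k}+\frac{M(n,K,n)}{K}. \tag{6}$$

*(b2) The parameters can be chosen so that $\Phi=O(n^\gamma)$ and $k=\Omega(n^{2/3})$.*

*Both simulators can output a presentation of the final state in a further $O(n^\omega)$ time. Any amplitude can be computed from a presentation in $O(n^\omega)$ time.*

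*Proof of (a), (b2), and the amplitude claim.* (a) The following procedure takes a presentation on $\nu$ qubits and the schedule of the next $b$ instructions. It executes them and returns a presentation of the result.

1. Let $T$ be the union of the $b$ scheduled sets. Use Lemma 3.3(a) to obtain $\varphi$ on at most $4b$ qubits.
2. If $b=1$, read the instruction and execute it on $\varphi$ by table lookup. By Proposition 2.2 a finite table gives both the reply and a new presentation.
3. If $b>1$, call the procedure on $\varphi$ for the first half of the instructions, and then on the returned presentation for the second half.
4. Apply Lemma 3.3(b), and form $A+P_0Q_0^\top$ explicitly.

Correctness follows from Lemma 3.3 by induction on $b$. The leaves of the recursion are visited in order, and an instruction is read only at its own leaf. So each reply is given before the next instruction is needed.

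Steps 1 and 4 cost $O(\nu^\omega)$. Every call below the top has $\nu=O(b)$, so its cost satisfies
$$C(b)\le C(\lfloor b/2\rfloor)+C(\lceil b/2\rceil)+O(b^\omega).$$
Since $\omega>1$, this gives $C(b)=O(b^\omega)$. Cut the session into groups of $n$ instructions. Each group costs $O(n^\omega)$, which proves (a).

To compute $\langle z|\psi\rangle$, use (a) to measure all $n$ qubits, naming the outcomes $z_j$. If some $z_j$ has probability zero, the amplitude is zero. Otherwise let $\rho$ be the number of replies equal to $1/2$. The final state $\theta\mathsf H^\Delta|A\rangle$ is a multiple of $|z\rangle$. Since $|A\rangle$ has full support, $\Delta=[n]$. Both $|A\rangle$ and $\mathsf H^{[n]}|z\rangle$ have positive amplitude at $0^n$, so they are equal. Hence $\langle z|\psi\rangle=\theta2^{-\rho/2}$.

(b2) Put $\delta=3-\omega\in(0,1)$ and $d=3+2\delta+\delta^2$, so that $\gamma=(6+\delta)/d<2$. Rounding down to powers of two, take
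$$\ell=n^{(3-\delta)/d},\qquad m=n^{3/d},\qquad k=n^{(3+\delta)/d},\qquad K=n^{(3+2\delta)/d}.$$
By (2), the terms of (6) are at most constant multiples of
$$mk,\qquad \ell K,\qquad kK\ell^{-\delta},\qquad nk^{2-\delta}/m,\qquad nKk^{-\delta},\qquad n^2K^{-\delta}.$$
The third has exponent $(6+\delta^2)/d$, and the other five have exponent $(6+\delta)/d$. Finally, $(3+\delta)/d\ge2/3$ because $\delta+2\delta^2\le3$. ∎

Without a schedule, the set $T$ in step 1 is known only after the replies are due. We will therefore produce the replies by another method, and use (a) afterward to update the state.

## 5 Sketches, Signs, and Unscheduled Measurements

This section proves Theorem 4.1(b1). Divide the session into nested intervals: *epochs* of $K$ instructions, *batches* of $k$, *rounds* of $m$, and *blocks* of $\ell$.

### 5.1 Between batches

Choose a uniformly random matrix $R\in\mathbb F_2^{5k\times n}$ once. At the start of each batch we hold a presentation $(\theta,\Delta,A)$ of the current state. The matrix $A$ is stored implicitly as
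$$A=A_0+PQ^\top ,$$
where $A_0$ is explicit and $P,Q$ have $O(K)$ columns. An $a\times b$ submatrix of $A$ can thus be computed in $O(M(a,K,b))$ time. We also store the *sketch* $Y=RB$ explicitly. Initialization costs $O(n^\omega)$.

At the end of a batch we know its instructions, their outcomes, and the set $T$ of at most $2k$ qubits they touched. We then do the following.

1. Compute the columns of $A$ on $T$, find $V$ by Lemma 3.3(a), and compute the columns on $V$.
2. Replay the batch on $\varphi$ with the recorded outcomes. By Theorem 4.1(a) this takes $O(k^\omega)$ time.
3. Apply Lemma 3.3(b). Update $\theta$ and $\Delta$, and append $P_0,Q_0$ to $P,Q$.
4. Add $(RP_0)Q_0^\top$ to $Y$, modulo 2.

The total cost is $O(M(n,K,k)+nk^{\omega-1})$. At the end of an epoch we add $PQ^\top$ to $A_0$ and empty $P$ and $Q$, at cost $O(M(n,K,n))$. Each of the $K/k$ batches in an epoch adds $O(k)$ columns, so the bound $O(K)$ is maintained.

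The presentations are deterministic functions of the initial presentation, the instructions and the outcomes. The matrix $R$ is not used in computing them.

### 5.2 Which outcomes are forced

Fix a batch and its initial presentation. Introduce $k$ ancillas in state $|0\rangle$. Replace the $a$-th measurement of the batch by a CNOT from the measured qubit to ancilla $a$, which is never acted on again. Let $W_t$ be the unitary consisting of $\mathsf H^\Delta$ followed by the first $t$ instructions so modified.

Projecting the ancillas of $W_t(|A\rangle|0^k\rangle)$ onto given values applies exactly the corresponding measurement projectors. The required conditional probabilities are therefore those of the ancilla values $o_1,o_2,\dots$ in this state. This is an identity for the instruction sequence that actually occurred, however the user chose it.

A Pauli operator $p$ at time $t$ has a *pullback*
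$$W_t^\dagger\,p\,W_t=i^e\,\mathsf X^x\mathsf Z^y\otimes\mathsf X^\alpha\mathsf Z^\beta, \tag{7}$$
where the second factor acts on the ancillas. If $p$ has weight $O(k)$, gate-by-gate conjugation computes (7) in $O(k)$ time. Call $p$ *null* if $y=Bx$ and $\alpha=0$. Define its *hash* by
$$h(p)=(Yx+Ry,\ \alpha)\in\mathbb F_2^{6k},$$
and write $x(p)$ for the vector $x$ in (7). Both $h$ and $x$ turn products of Pauli operators into sums over $\mathbb F_2$.

Suppose the $a$-th measurement has just been requested, and let $T$ be the set of qubits touched so far in the batch. For $c\in\mathbb F_2^a$, let $\mathsf Z^c$ act on the first $a$ ancillas. Its pullback is supported on $T$ and the ancillas, and is unaffected by later instructions.

**Lemma 5.1.** *If no null $\mathsf Z^c$ has $c_a=1$, then $o_a$ is unbiased given $o_1,\dots,o_{a-1}$. If $\mathsf Z^c$ is null with $c_a=1$ and pullback (7), then $o_a$ is forced by*
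$$(-1)^{c\cdot o}=i^{\,e+f(x)+2x\cdot y}. \tag{8}$$

*Proof.* The expectation of $(-1)^{c\cdot o}$ is that of (7) in the state $|A\rangle|0^k\rangle$. By Lemma 3.1 it is the right side of (8) when $\mathsf Z^c$ is null, and zero otherwise. In the null case it has modulus one, so (8) holds with certainty.

The null vectors $c$ form a subspace $\mathcal N$. By Fourier inversion, $(o_1,\dots,o_a)$ is uniform on a coset of $\mathcal N^\perp$. If every $c\in\mathcal N$ has $c_a=0$, flipping $o_a$ preserves this coset. ∎

Call $R$ *good* for the batch if $R(Bx+y)=0$ implies $Bx+y=0$ for all $x,y$ supported on the qubits that the batch touches. In that case $\mathsf Z^c$ is null exactly when $h(\mathsf Z^c)=0$. It remains to find such a $c$ and to evaluate $f(x)$.

### 5.3 Tables

Let $T'\subseteq T$ be the set of qubits touched by the completed blocks of the batch. We keep $A[T',T']$ explicitly. A block adds at most $2\ell$ qubits, so extending this submatrix costs $O(M(k,K,\ell))$ per block.

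Let the current round begin at time $\tau$, and let $T_\tau\subseteq T'$ be the set of qubits touched by then. Call an ancilla *old* if it was used by time $\tau$, and *new* otherwise. Let $N$ be the matrix whose columns are the hashes of the operators $\mathsf Z$ on the old ancillas. Find $G$ with $NGN=N$, and put $\Pi=I+NG$. The kernel of $\Pi$ is the column space of $N$.

A *generator* is a single-qubit $\mathsf X$ or $\mathsf Z$, placed at time $\tau$ on one of the $n$ qubits or on a new ancilla. At the start of the round we tabulate four vectors of length $O(k)$ for every generator $p$:
$$\hat h(p)=\Pi h(p),\qquad c(p)=Gh(p),\qquad \xi(p)=x\bigl(p\,\mathsf Z^{c(p)}\bigr)\big|_{T_\tau},\qquad \eta(p)=A[T_\tau,T_\tau]\,\xi(p).$$
The first three are binary, and $c(p)$ is indexed by the old ancillas. The fourth is computed over $\mathbb Z_4$.

**Lemma 5.2.** *The table can be built in $O(nk^{\omega-1})$ time.*

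*Proof.* A generator on a qubit outside $T_\tau$ has as its hash a column of $Y$ or of $R$. A generator on a new ancilla has as its hash a unit vector or zero. In both cases $x(p)|_{T_\tau}=0$.

There are $O(k)$ other generators and old-ancilla operators. Their pullbacks take $O(k^2)$ time in all and are supported on $T_\tau$ and the ancillas. Their hashes, and then $G$ and $\Pi$, take $O(k^\omega)$ time.

Let $X$ have as its columns the vectors $x(\mathsf Z)|_{T_\tau}$ for the old ancillas. Then $\xi(p)=x(p)|_{T_\tau}+Xc(p)$. The matrix $A[T_\tau,T_\tau]$ is already stored, since a round begins at a block boundary. So the whole table comes from a constant number of products of an $O(k)\times O(k)$ matrix with an $O(k)\times O(n)$ matrix. ∎

### 5.4 Answering a measurement

**Lemma 5.3.** *Given the tables, a measurement can be answered in $O(mk+\ell K)$ time. The answer is correct if $R$ is good for the batch.*

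*Proof.* We first look for $c$. Move the operator $\mathsf Z_a$ on the newest ancilla back to time $\tau$. At most $m$ instructions intervene, so up to phase it becomes a product of $O(m)$ generators. Adding their entries $\hat h(p)$ gives $\Pi h(\mathsf Z_a)$ in $O(mk)$ time.

We keep an echelon basis for the at most $m$ vectors obtained in this way during the round, recording how each basis vector is composed from them. In $O(mk)$ time, elimination either extends the basis or finds a vector $c'$ supported on new ancillas with
$$c'_a=1,\qquad \Pi h(\mathsf Z^{c'})=0 .$$
Since $\Pi$ kills the hashes of the old ancillas, the new part of any $c$ with $c_a=1$ and $h(\mathsf Z^c)=0$ would be such a $c'$. So if there is no $c'$, we reply $1/2$.

Otherwise move $\mathsf Z^{c'}$ back to time $\tau$. Up to phase it becomes the product of a set $\mathcal D$ of $O(m)$ generators. Put
$$c=c'+\sum_{p\in\mathcal D}c(p).$$
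Then $c_a=1$, and
$$h(\mathsf Z^c)=h(\mathsf Z^{c'})+NG\,h(\mathsf Z^{c'})=\Pi h(\mathsf Z^{c'})=0 .$$
Compute the full pullback (7) of $\mathsf Z^c$, which gives $e$, $x$ and $y$ in $O(k)$ time. If $R$ is good, then $y=Bx$.

We now evaluate $f(x)$. Write $x=u+v+x''$, with the three parts supported on $T_\tau$, $T'\setminus T_\tau$ and $T\setminus T'$ respectively.

* By additivity, $x=\sum_{p\in\mathcal D}x(p\,\mathsf Z^{c(p)})$ over $\mathbb F_2$. So the sum $\tilde u=\sum_{p\in\mathcal D}\xi(p)$, taken over $\mathbb Z_4$, is congruent to $u$ modulo 2. Because $f$ is classical,
$$f(u)=\tilde u^\top A[T_\tau,T_\tau]\,\tilde u=\tilde u\cdot\sum_{p\in\mathcal D}\eta(p).$$
This takes $O(mk)$ time.

* Put $x'=u+v$. Then $f(x')=f(u)+v^\top Av+2v^\top Au$. The last two terms use at most $2m$ rows of the stored matrix $A[T',T']$, so they take $O(mk)$ time.

* The vector $x''$ has weight at most $2\ell$. Hence
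$$f(x'')=x''^\top A_0x''+(P^\top x'')\cdot(Q^\top x'')$$
takes $O(\ell^2+\ell K)=O(\ell K)$ time.

Lemma 3.2 now gives $f(x)$. Equation (8) and the recorded outcomes give $o_a$, and we reply $1$ or $0$ accordingly. ∎

Lemma 3.2 is what removes the cross term $x''^\top Ax'$. Computing that term directly would require $P^\top x'$, at cost $kK$.

*Proof of Theorem 4.1(b1).* The first two terms of (6) pay for Lemma 5.3. The other four pay for the work done once per block, round, batch and epoch. The additional $nk^{\omega-1}$ per batch is absorbed by the fourth term, since $m\le k$. Initialization and the first table cost $O(n^\omega)$. Ending the current batch and epoch early yields an explicit presentation in $O(n^\omega)$ time.

For the error bound, fix the user's random choices. Consider the *ideal* session of $s$ instructions, in which every reply is correct. Its instructions and outcomes do not depend on $R$. By Section 5.1, neither do the matrix $B$ and the touched set $T$ of any of its batches.

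For one batch, the vectors $Bx+y$ with $x,y$ supported on $T$ form a space of dimension at most $4k$. Each nonzero vector lies in $\ker R$ with probability $2^{-5k}$. So $R$ fails to be good for that batch with probability at most $2^{-k}$. It is therefore good for all batches of the ideal session with probability at least $1-s2^{-k}$.

In that event, Lemma 5.3 and induction on the instructions show that the real session coincides with the ideal one. Otherwise a replay may meet an impossible outcome, in which case we halt. The time bound holds in either case. ∎

## 6 Conclusions

We have shown that adaptivity does not force quadratic amortized cost in the Gottesman–Knill theorem. For circuits with fixed wiring, Theorem 1.1(a) can be read as follows:

> Any $n$ gates and measurements, with arbitrary classical feedback between them, can be simulated within the $O(n^\omega)$ time that [GR19] uses for one amplitude.

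Part (b) invites comparison with dynamic rank. In the reduction of [GR19], changing one matrix entry amounts to applying one $\mathsf{CZ}$ conjugated by Hadamard gates. A simulator that reported $|\langle0^n|\psi\rangle|^2$ after every instruction would therefore maintain the rank of a changing matrix over $\mathbb F_2$. Ours answers that query only at cost $O(n^\omega)$.

The algorithm of [BNS19] for dynamic inverse and rank has cost
$$kK+\frac{M(n,K,k)}{k}+\frac{M(n,K,n)}{K}.$$
Under (2) its best exponent is $(2+3\delta)/(1+\delta)^2$, which exceeds $\gamma$ by $2\delta^3/(d(1+\delta)^2)$. The two exponents are $68/49$ and $4/3$ at $\omega=9/4$, and they tend to $5/4$ and $7/6$ as $\omega\to2$. This compares upper bounds and does not prove a separation. Rectangular matrix multiplication improves both, and (6) is stated so that such bounds can be substituted directly.

We have not closed the gap between parts (a) and (b), and we prove no lower bound. We ask:

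* Can an unscheduled session be simulated in amortized time $n^{\omega-1+o(1)}$? One obstacle is that Lemma 3.2 handles only two parts. With three parts, the equation $y=Bx$ determines the pairwise sums of the three cross terms but not their total.
* Can the exponent $\gamma$ be achieved deterministically, or as a worst-case bound for each instruction?

## Appendix: Proof of Lemma 3.3(b)

Keep the notation from the proof of part (a). By (5), the new normalized state is
$$\theta\theta'\,\mathsf H^{\Delta\setminus T}\,\Lambda\,\mathsf H^\Gamma|A'\rangle .$$
We show that $\Lambda\mathsf H^\Gamma|A'\rangle=\mathsf H^\Gamma|A^+\rangle$ for an explicit symmetric matrix $A^+$.

Let $E_\Gamma$ and $F_\Gamma$ consist of the rows of $E$ and $F$ indexed by $\Gamma$. Obtain $E'$ and $F'$ from $E$ and $F$ by exchanging these rows. On one qubit, $\mathsf X^a\mathsf Z^b\mathsf H=(-1)^{ab}\,\mathsf H\mathsf X^b\mathsf Z^a$. Hence
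$$\mathsf X^{Ew}\mathsf Z^{Fw}\,\mathsf H^\Gamma=i^{\,2E_\Gamma w\cdot F_\Gamma w}\;\mathsf H^\Gamma\,\mathsf X^{E'w}\mathsf Z^{F'w}.$$
By Lemma 3.1, with exponents of $\mathsf Z$ read modulo 2,
$$\mathsf X^{E'w}\mathsf Z^{F'w}|A'\rangle=i^{\,f_{A'}(E'w)+2E'w\cdot F'w}\;\mathsf Z^{(F'+A'E')w}|A'\rangle .$$

Substitute both identities into (4). Exchanging rows leaves the inner product unchanged, so $2E'w\cdot F'w$ cancels the last term of $g(w)$. The coefficient of $|v\rangle|w\rangle$ in $\mathsf H^\Gamma\Lambda\mathsf H^\Gamma|A'\rangle$ is therefore $2^{-n/2}$ times $i$ to the power
$$f_{A'}(v)+2v^\top(F'+A'E')w+f_U(w)-f_V(Ew)+f_{A'}(E'w)+2E_\Gamma w\cdot F_\Gamma w .$$

Each term depends on $Ew$, $Fw$, $E'w$ and $F'w$ only modulo 2. We may thus read the binary matrices as matrices over $\mathbb Z_4$. The exponent is then $f_{A^+}(v,w)$, where
$$\begin{aligned}
A^+[V,V]&=A',\\
A^+[V,U]&=A^+[U,V]^\top=F'+A'E',\\
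A^+[U,U]&=A[U,U]-E^\top A[V,V]\,E+E'^\top A'E'+E_\Gamma^\top F_\Gamma+F_\Gamma^\top E_\Gamma .
\end{aligned}$$
So the new state has presentation $(\theta\theta',(\Delta\setminus T)\triangle\Gamma,A^+)$.

It remains to factor $A^+-A$. Its $U\times U$ block is displayed above as a sum of four products of inner dimension at most $|V|$. Its rows indexed by $V$ form one more such product, with a coordinate inclusion as the left factor. Its $U\times V$ block forms another. Padding the factors with zeros and concatenating them gives $A^+-A=P_0Q_0^\top$, with at most $6|V|$ columns.

Computing these factors takes a constant number of products of a $|V|\times|V|$ matrix with a $|V|\times|U|$ matrix, and does not read $A[U,U]$. By (2) the time is $O(n|T|^{\omega-1})$. ∎
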